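# Sharp Network-Wide Bounds for Model and Discretization Errors in Stationary Gas Transport Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive methods for gas transport optimization control model and discretization errors pipe by pipe. We determine how these local errors affect the state of the whole network. Consider a network of arbitrary topology with $m$ pipes, $k$ supply points, and polynomially bounded data, operated at low Mach number. If every pipe equation holds up to a relative error $\theta$, then an exact solution of the stationary Euler equations lies within relative distance $O(k\theta\sqrt{\log m})$ in the maximum norm. For flow-dependent friction factors, the bound is $O(k\theta\log m)$. Both orders are sharp, and neglecting the ram pressure term already attains them. We obtain a guaranteed error estimator with explicit constants, an adaptive algorithm that certifies feasibility for the Euler model, and an enclosure of the exact optimal cost.

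## 1. Introduction

This paper concerns the accuracy of operation cost minimization in gas networks when the pipe flow is described by simplified or discretized models. Mehrmann, Schmidt, and Stolwijk [11] pointed out that it is usually unknown how far such a solution is from the true state of the network. Building on the error analysis in [16], they proposed an algorithm that adapts the model and the grid of each pipe. The approach was extended to district heating in [4].

The errors controlled in [4, 11] are local: each pipe is integrated separately, with the computed inlet value and the computed flow. Piecewise linear relaxations [7] and enclosures of the pipe equation [9] are local in the same sense. In a meshed network, however, an error in one pipe changes the flows in the others. Adjoint-based estimators [5, 6] describe this effect to first order, but they do not give guaranteed bounds. The existence of stationary Euler flows on networks is studied in [8]. Srinivasan and Sundar [15] recently examined numerically whether the ram pressure term matters in large networks and found it negligible in all their cases.

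The only general guarantee known to us comes from monotonicity; see, e.g., [1, 17]. For algebraic pipe laws, it bounds the nodal error by the largest sum of local errors along a path. This sum can grow linearly with the number $m$ of pipes, even if there is only one entry. The corresponding entrywise bound for Markov chains is also linear in the size [13].

We show that the true amplification of relative errors is of order $k\sqrt{\log m}$ for constant friction factors and of order $k\log m$ for flow-dependent ones. Here, $k$ counts the points at which gas enters a compressor-free part of the network. The number of exits and the topology are arbitrary, pipes may be inclined, and compressors may lie on cycles. The reference model contains gravity and ram pressure. We require that the squared Mach number times the amplification factor is below an explicit constant, and that the state keeps a margin to the boundary of the operating range.

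The key estimate combines discrete forms of two classical tools, the Caccioppoli inequality and Moser's logarithmic test function [12]. Weighting a Cauchy–Schwarz inequality by an electrical potential is an idea used by Schild, Rao, and Srivastava [14]; see [2, App. A] for a related argument. Those works treat linear networks and other questions.

Sect. 2 introduces the models. The main result, Theorem 2, is proved in Sect. 3 and applied to optimization in Sect. 4. Sect. 5 contains the matching lower bounds, and Sect. 6 concludes.

## 2. Problem Description and Modeling Hierarchy

### 2.1. The Optimization Problem

We use the setting of [11]. The network is a directed graph whose arcs are pipes and compressors. The variables are the nodal pressures $p_u$, the mass flows $q_a$, and the pressure increases $\Delta_a$ of the compressors. Supplies and demands are given. For cost coefficients $\omega_a\ge0$, the reference problem is

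$$
\begin{aligned}
\min\quad&\textstyle\sum_a\omega_a\Delta_a\\
\text{s.t.}\quad&\text{bounds on } p,q,\Delta\text{ and mass balance at all nodes},\\
&p_v=p_u+\Delta_a\ \text{ for all compressors }a=(u,v),\\
&\text{model }(\mathrm M_1)\text{ for all pipes}.
\end{aligned}\tag{P}
$$

### 2.2. Pipes

The stationary isothermal Euler equations in a pipe of length $L$ and diameter $D$ read

$$
\Big(1-\frac{\kappa q^2}{p^2}\Big)p'=-\frac{\kappa\lambda(q)\,q|q|}{2Dp}-z'p,\qquad x\in[0,L].\tag{$\mathrm M_1$}
$$

Here, $\lambda$ is the friction factor and $\sqrt\kappa$ is the constant speed of sound $c$ divided by the cross-sectional area. Thus, $\kappa q^2/p^2$ is the squared Mach number. The function $z\ge0$ is the height multiplied by $g/c^2$. It is affine on pipes and continuous at nodes.

Model $(\mathrm M_2)$ neglects the ram pressure, i.e., it replaces the bracket by $1$. Model $(\mathrm M_3)$ also omits $z'p$. The implicit Euler discretizations of the three models are called $(\mathrm D_1)$–$(\mathrm D_3)$.

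We work with the potential $\pi=e^{2z}p^2$, for which $(\mathrm M_1)$ becomes

$$
\pi'=-\frac{e^{2z}\chi(q)}{1-\kappa e^{2z}q^2/\pi},\qquad \chi(q):=\kappa\Big(\frac{\lambda(q)}{D}q|q|+2z'q^2\Big).\tag{1}
$$

For a pipe $a$, we set $\phi^0_a(q):=\chi_a(q)\int_0^{L_a}e^{2z}\,dx$.

**Definition 1.** Let $0<\gamma_-\le\gamma_+$ and $\gamma_+\ge1$. A continuous function $\phi:\mathbb R\to\mathbb R$ is a *law with exponents in* $[\gamma_-,\gamma_+]$ if

$$
q\phi(q)>0\quad\text{and}\quad t^{\gamma_-}\le\phi(tq)/\phi(q)\le t^{\gamma_+}\qquad\text{for all }q\ne0,\ t\ge1 .
$$

Every law is an increasing bijection. We assume that all $\chi_a$ are laws with exponents in a common interval $[\gamma_1,\gamma_2]$, that they are $C^1$ for $q\neq0$, and that $\chi_a(q)/q$ is bounded near $0$. For constant $\lambda$, this holds with $\gamma_1=\gamma_2=2$ whenever $2|z'|D<\lambda$. Real pipes satisfy this inequality by a wide margin.

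### 2.3. Passive Components and States

Whenever we compare two states, we keep the compressor flows fixed. The connected components that remain after deleting the compressors can then be treated separately. Except in Sect. 4.2, $(V,A)$ denotes one such *passive component* with $m$ pipes.

For a function $w$ on $V$ and $a=(u,v)$, let $\nabla w_a:=w_u-w_v$ and $\bar w_a:=(w_u+w_v)/2$. We write $\operatorname{osc}w:=\max w-\min w$, and $\operatorname{div}q$ denotes outflow minus inflow. Then

$$
\sum_a q_a\nabla w_a=\sum_u w_u(\operatorname{div}q)_u .
$$

Mass balance reads $\operatorname{div}q=f$, where the net supply $f$ includes the compressor flows. Let $S$ be a set of $k\ge1$ nodes outside of which $f\le0$, and fix $s\in S$. Let $Q>0$ be an upper bound for the throughput $\sum_u f_u^+$.

The *operating range* is an open box

$$
\mathcal B:=\{(\pi,q):\ \pi_-<\pi_u<\pi_+,\ \ q_a^-<q_a<q_a^+\},\qquad H:=\pi_+-\pi_-,
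$$

with $\pi_->0$ and $q_a^-<0<q_a^+$. We assume that the squared Mach number $\kappa e^{2z}q^2/\pi$ is at most $\mu\le1/2$ along all pipes for potentials and flows in these intervals.

Let $\hat\pi$ and $\hat q$ denote the projections onto $[\pi_-,\pi_+]$ and $[q_a^-,q_a^+]$. We extend (1) to all arguments by

$$
\pi'=-\chi(q)\,\Phi(x,\pi,q),\qquad \Phi(x,\pi,q):=\frac{e^{2z}}{1-\kappa e^{2z}\hat q^2/\hat\pi}.\tag{2}
$$

The *exact drop* is $d_a(\xi,q):=\xi-\pi(L_a)$, where $\pi$ solves (2) with $\pi(0)=\xi$. Solutions are monotone in $x$. Hence, for points of $\mathcal B$, model $(\mathrm M_1)$ on $a=(u,v)$ is equivalent to $\nabla\pi_a=d_a(\pi_u,q_a)$.

A *state* is a point $y=(\pi,q)\in\mathcal B$ with $\operatorname{div}q=f$. It is an *Euler state* if it satisfies $(\mathrm M_1)$ on all pipes. We measure flows by the drops that they cause and use the distance

$$
\operatorname{dist}(y,y'):=\max\Big\{\|\pi-\pi'\|_\infty,\ \tfrac15\max_a|\phi_a^0(q_a)-\phi_a^0(q_a')|\Big\}.
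$$

A state $y$ has *margin* $E$ if all points within distance $E$ of $y$ belong to $\mathcal B$.

## 3. Error Estimators for the Entire Network

We proceed in three steps: linear networks, algebraic pipe laws, and the Euler model.

### 3.1. Linear Networks

For conductances $b_a>0$ and a node $v\ne s$, the *unit current* from $v$ to $s$ is $i=b\nabla G$, where $\operatorname{div}i=\mathbf 1_v-\mathbf 1_s$ and $G_s=0$. We use the following standard facts [10, Ch. 2].

- We have $0\le G\le G_v$, and $G_v$ is at most the sum of $1/b_a$ along any path from $v$ to $s$.
- For $0\le t<G_v$, the values $|i_a|$ on the arcs between $\{G>t\}$ and its complement sum to $1$. In particular, $|i_a|\le1$.

Errors travel to the node $v$ along such a current. The first lemma shows that, on average, the potential cannot rise and fall much on the way.

**Lemma 1.** *Let $b_a\le\hat b_a\le(1+\delta)b_a$, $\operatorname{div}(\hat b\nabla\pi)=f$, and $\operatorname{osc}\pi\le H$. Let $i=b\nabla G$ be the unit current from $v$ to $s$, and let $\Lambda\ge\log(1+2QG_v/H)$. Then*

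$$
\sum_a|i_a||\nabla\pi_a|\le H\big((2k-1)(\sqrt\Lambda+\delta\Lambda)+k-1\big).
$$

*Proof.* Put $F:=\pi-\min\pi\in[0,H]$. First, consider a function $w$ that vanishes on $S$ and satisfies

$$
0\le w\le G_v,\qquad \sum_u\big(\operatorname{div}(b\nabla w)\big)_u^+\le\beta
$$

for some $\beta\ge1$. We claim that

$$
X:=\sum_ab_a|\nabla w_a||\nabla F_a|\le\beta H(\sqrt\Lambda+\delta\Lambda).\tag{3}
$$

A divergence sums to zero. Therefore, every function $\psi$ satisfies

$$
\Big|\sum b\,\nabla w\,\nabla\psi\Big|\le\beta\operatorname{osc}\psi .\tag{4}
$$

Let $\tau:=\beta H/(2Q)$. Since the logarithmic mean is at most the arithmetic mean, (4) gives

$$
\sum b\,\frac{|\nabla w|^2}{\bar w+\tau}\le\sum b\,\nabla w\,\nabla\log(w+\tau)\le\beta\Lambda .\tag{5}
$$

Because $w$ vanishes on $S$, we have $\sum\hat b\,\nabla F\,\nabla(wF)=\sum_uw_uF_uf_u\le0$. We insert $\nabla(wF)=\bar w\nabla F+\bar F\nabla w$ and use (4) to obtain

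$$
\sum\hat b\,\bar w|\nabla F|^2\le-\sum b\,\nabla w\,\nabla(F^2/2)-\sum(\hat b-b)\bar F\,\nabla F\,\nabla w\le\frac{\beta H^2}{2}+\delta HX .
$$

Moreover, $\tau\sum\hat b|\nabla F|^2=\tau\sum_uF_uf_u\le\beta H^2/2$. These two estimates, (5), and the Cauchy–Schwarz inequality yield

$$
X^2\le\beta\Lambda\sum b\,(\bar w+\tau)|\nabla F|^2\le\beta^2H^2\Lambda+\beta\delta H\Lambda X,
$$

which implies (3).

Next, we decompose $G$ into such functions. Let $0=t_1<\dots<t_l$, $l\le k$, be the values of $G$ on $S$, and put $m_j:=(t_j+t_{j+1})/2$. Define

$$
w_j:=(G-t_j)^+-2(G-m_j)^++(G-t_{j+1})^+\quad(j<l),\qquad w_l:=(G-t_l)^+ .
$$

These functions vanish on $S$ and take values in $[0,G_v]$.

The divergence of $b\nabla(G-t)^+$ is at most $0$ where $G\le t$, and at most $\operatorname{div}i$ where $G>t$. It is thus bounded above by $\mathbf 1_v$ and equals $\mathbf 1_v-P_t$ for a probability vector $P_t$. For $j<l$, it follows that

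$$
\operatorname{div}(b\nabla w_j)=2P_{m_j}-P_{t_j}-P_{t_{j+1}}.
$$

Hence, (3) applies to $w_j$ with $\beta=2$ for $j<l$ and with $\beta=1$ for $j=l$.

If no $m_j$ lies strictly between the two end values of $G$ on an arc $a$, then $|\nabla G_a|=\sum_j|(\nabla w_j)_a|$. Such arcs contribute at most $(2l-1)H(\sqrt\Lambda+\delta\Lambda)$ to the sum in the lemma. The arcs that cross a given level $m_j$ carry a total current of at most $1$ and contribute at most $H$. There are $l-1$ such levels. ∎

### 3.2. Potential-Based Flows

For increasing bijections $\psi_a:\mathbb R\to\mathbb R$ and a given value $\pi_s$, the system

$$
\nabla\pi_a=\psi_a(q_a),\qquad\operatorname{div}q=f
$$

has a unique solution. Indeed, it is the optimality system for the strictly convex and coercive function $\sum_a\int_0^{q_a}\psi_a$; see [1, 3]. For the same reason, the solution is continuous in any parameter on which the $\psi_a$ depend continuously. If all $\psi_a(0)=0$, the flow is acyclic, so $|q_a|\le Q$.

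The following identity is the secant form of the usual adjoint error representation.

**Lemma 2.** *Let $\operatorname{div}q=\operatorname{div}q'$, $\nabla\pi_a=\phi_a(q_a)+\zeta_a$, and $\nabla\pi_a'=\phi_a(q_a')+\zeta_a'$ with strictly increasing $\phi_a$. Choose slopes $\varrho_a>0$ with*

$$
\phi_a(q'_a)-\phi_a(q_a)=\varrho_a(q_a'-q_a).
$$

*If $i$ is the unit current from $v$ to $s$ for conductances proportional to $1/\varrho_a$, then*

$$
(\pi'-\pi)_v-(\pi'-\pi)_s=\sum_ai_a(\zeta_a'-\zeta_a).
$$

*Proof.* The left-hand side equals $\sum i\,\nabla(\pi'-\pi)$. The sum $\sum i\varrho\,(q'-q)$ is a multiple of $\sum\nabla G\,(q'-q)=0$. ∎

Now let the $\phi_a$ be laws with exponents in $[\gamma_-,\gamma_+]$ that satisfy $|\phi_a(q)|\le r_a|q|$ for $|q|\le Q$. Choose $R$ such that every node is joined to $s$ by a path with $\sum r_a\le R$. We define the *amplification factor* $\Gamma\ge1$ by

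$$
\begin{gathered}
\Gamma:=(2k-1)(\sqrt\Lambda+\delta\Lambda)+k-1,\\
\delta:=\frac{\gamma_+}{\gamma_-}-1,\qquad\Lambda:=\log\Big(e+\frac{6(1+\delta)RQ}{H}\Big).
\end{gathered}\tag{6}
$$

One may always take $R=m\max_a r_a$. Thus, $\Lambda=O(\log m)$ if $\delta$ is bounded and $Q\max_ar_a/H$ is bounded by a power of $m$. This is what we mean by polynomially bounded data. For quadratic laws, $\delta=0$.

**Theorem 1 (Potential-based flows).** *Let $\operatorname{div}q=\operatorname{div}q'=f$, $\pi_s=\pi_s'$, and*

$$
\nabla\pi_a=e^{\vartheta_a}\phi_a(q_a)+\zeta_a,\qquad\nabla\pi_a'=e^{\vartheta'_a}\phi_a(q'_a)+\zeta'_a
$$

*with $\|\vartheta\|_\infty,\|\vartheta'\|_\infty\le1$. Put*

$$
E:=\Gamma H\|\vartheta-\vartheta'\|_\infty+\|\zeta\|_1+\|\zeta'\|_1 .
$$

*If $\operatorname{osc}\pi+2E<H$, then $\|\pi-\pi'\|_\infty\le E$.*

*Proof.* For $t\in[0,1]$, let $\phi_a^t:=e^{(1-t)\vartheta_a+t\vartheta'_a}\phi_a$. Let $(\pi^t,q^t)$ be the solution for these laws with $\pi_s^t=\pi_s$. It is continuous in $t$, and $|q^t_a|\le Q$. Lemma 2 and $|i_a|\le1$ give

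$$
\|\pi-\pi^0\|_\infty\le\|\zeta\|_1,\qquad\|\pi'-\pi^1\|_\infty\le\|\zeta'\|_1 .\tag{7}
$$

Fix $t<1$ with $\operatorname{osc}\pi^t\le H$ and let $t'\downarrow t$. Then

$$
\nabla\pi_a^{t'}=\phi^t_a(q_a^{t'})+(t'-t)(\vartheta_a'-\vartheta_a)\nabla\pi_a^t+o(t'-t).
$$

We compare the solutions at $t$ and $t'$ by Lemma 2, using the laws $\phi^t_a$. Fix $0<\gamma'<\gamma_-$ and $\gamma''>\gamma_+$. Put $1+\delta':=\gamma''/\gamma'$ and $b_a:=\gamma'/\varrho_a$. If $q^{t'}_a=q^t_a$, the slope $\varrho_a$ is arbitrary, and we choose it to satisfy the bounds below.

- If $q_a^t\ne0$, let $\hat b_a:=q_a^t/\phi^t_a(q_a^t)$. By Definition 1, $\gamma'\le\varrho_a\hat b_a\le\gamma''$ for $t'$ close to $t$. Hence, $b_a\le\hat b_a\le(1+\delta')b_a$ and $1/b_a\le e(1+\delta')r_a$.
- If $q_a^t=0$, then $\nabla\pi_a^t=0$, and we let $\hat b_a:=b_a$. Here, $\varrho_a\le er_a$. Since $\gamma''\ge1$, we again have $1/b_a\le e(1+\delta')r_a$.

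Consequently, $\hat b\nabla\pi^t=q^t$ and $G_v\le e(1+\delta')R$ for every $v$. We apply Lemmas 1 and 2, note that $2e<6$, and finally let $\delta'\downarrow\delta$. This gives

$$
\limsup_{t'\downarrow t}\frac{\|\pi^{t'}-\pi^t\|_\infty}{t'-t}\le\Gamma H\|\vartheta-\vartheta'\|_\infty .
$$

By (7), $\operatorname{osc}\pi^0<H$. Let $[0,t^*]$ be the largest initial interval on which $\operatorname{osc}\pi^t\le H$. The derivative bound and (7) yield

$$
\|\pi^{t^*}-\pi\|_\infty\le\|\zeta\|_1+\Gamma H\|\vartheta-\vartheta'\|_\infty\le E .
$$

Thus, $\operatorname{osc}\pi^{t^*}<H$, which forces $t^*=1$. The second inequality in (7) completes the proof. ∎

### 3.3. The Euler Model

Model $(\mathrm M_1)$ is not potential-based, because its drop depends on the pressure level. We quantify this dependence with

$$
\nu:=\frac{\mu}{1-\mu},\qquad J:=\Big(\frac{\pi_+}{\pi_-}\Big)^{\nu},\qquad\alpha:=\frac{\nu J}{\pi_-}.
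$$

**Lemma 3.** *For every $\xi$, the function $d_a(\xi,\cdot)$ is a law with exponents in $[\gamma_1/J,\,(\gamma_2+2\nu)J]$. Moreover,*

$$
|\phi_a^0(q)|\le|d_a(\xi,q)|\le|\phi_a^0(q)|/(1-\mu),\tag{8}
$$

$$
\big|\log\big(d_a(\xi,q)/d_a(\xi',q)\big)\big|\le\alpha|\xi-\xi'|\qquad(q\neq0),\tag{9}
$$

$$
|\phi_a^0(q)-\phi_a^0(q')|\le J\,|d_a(\xi,q)-d_a(\xi,q')|.\tag{10}
$$

*Proof.* The sign of $d_a$ and (8) follow from $1\le e^{-2z}\Phi\le1/(1-\mu)$.

The other assertions are preserved under limits. We may therefore mollify $\hat\pi$ as a function of $\pi$, and $\log|\hat q|$ as a function of $\log|q|$. The values stay in the same intervals, and both derivatives lie in $[0,1]$. For $q\ne0$, this gives

$$
|\partial_\pi\log\Phi|\le\nu\,\partial_\pi\log\hat\pi,\qquad0\le q\,\partial_q\log\Phi\le2\nu .
$$

Let $B(x):=\pi'(x)\,\partial_\pi\log\Phi$ along the solution of (2). Since this solution is monotone,

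$$
I:=\int_0^L|B|\,dx\le\min\{\log J,\ \nu|d_a|/\pi_-\}.
$$

The variational equations of (2) have the solutions

$$
\partial_\xi d_a=1-e^{\int_0^LB},\qquad q\,\partial_qd_a=\int_0^L(-\pi')\Big(\frac{q\chi'(q)}{\chi(q)}+q\,\partial_q\log\Phi\Big)e^{\int_x^LB}\,dx .
$$

The first formula gives $|\partial_\xi d_a|\le Ie^I\le\alpha|d_a|$, which proves (9). As $\pi'$ has constant sign and $\int_0^L(-\pi')=d_a$, the second formula gives the exponents. Together with (8), it also gives

$$
\partial_qd_a\ge J^{-1}d_a\chi'/\chi\ge J^{-1}(\phi_a^0)',
$$

which proves (10). ∎

From now on, $\Gamma$ is given by (6) with the exponents of Lemma 3 and

$$
r_a:=\frac1{1-\mu}\sup_{0<|q|\le Q}\frac{\phi_a^0(q)}{q}.
$$

We impose the low Mach number condition

$$
3\alpha\Gamma H\le1.\tag{11}
$$

For constant friction factors and a fixed ratio $\pi_+/\pi_-$, both $\delta$ and $\alpha H$ are $O(\mu)$. Then (11) holds once $\mu$ is below a constant multiple of $1/(k\sqrt\Lambda)$, and $\Gamma=O(k\sqrt\Lambda)$. For flow-dependent friction with fixed $\gamma_1,\gamma_2$, we have $\Gamma=O(k\Lambda)$.

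We can now prove the main theorem. It passes from approximate states to exact ones and also in the opposite direction.

**Theorem 2 (Network-wide error bound).** *Assume (11). Let $\theta,\tilde\theta\in[0,1/4]$ and $\zeta_a,\tilde\zeta_a\ge0$. Let $y=(\pi,q)$ be a state with*

$$
|\nabla\pi_a-d_a(\pi_u,q_a)|\le\theta|d_a(\pi_u,q_a)|+\zeta_a\qquad\text{for all }a=(u,v).
$$

*Let $\tilde d_a$ be continuous pipe models with $|\tilde d_a-d_a|\le\tilde\theta|d_a|+\tilde\zeta_a$ on the operating range. Suppose that $y$ has margin*

$$
E:=2\Gamma H(\theta+\tilde\theta)+2\sum_a(\zeta_a+\tilde\zeta_a).
$$

*Then there is a state $\tilde y=(\tilde\pi,\tilde q)$ with $\tilde\pi_s=\pi_s$ and $\operatorname{dist}(y,\tilde y)\le E$ that satisfies $\nabla\tilde\pi_a=\tilde d_a(\tilde\pi_u,\tilde q_a)$ on all pipes.*

*Proof.* The margin implies $\operatorname{osc}\pi+2E<H$. From (11), we get $\alpha H\le1/3$ and $\alpha E\le1/6$. Since $\log J\le\alpha H$, we also have $J\le3/2$.

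Let $\mathcal K$ be the set of pairs $(\xi,t)$ with $\|\xi-\pi\|_\infty\le E$ and $t\in[-1,1]^A$. For such a pair, put $\phi_a:=d_a(\xi_u,\cdot)$. Let $(\tilde\pi,\tilde q)$ be the unique solution of

$$
\nabla\tilde\pi_a=\phi_a(\tilde q_a)+t_a\big(\tilde\theta|\phi_a(\tilde q_a)|+\tilde\zeta_a\big),\qquad\operatorname{div}\tilde q=f,\qquad\tilde\pi_s=\pi_s .\tag{12}
$$

It is continuous in $(\xi,t)$. We show that it lies within distance $E$ of $y$.

We begin with the potentials. Both $y$ and $(\tilde\pi,\tilde q)$ have the form required in Theorem 1 for the laws $\phi_a$. The additive terms are bounded by $\zeta_a$ and $\tilde\zeta_a$. By (9) and $|\log(1\pm\theta)|\le4\theta/3$, the logarithms of the factors are bounded by $4\theta/3+\alpha E$ and $4\tilde\theta/3$, respectively. Theorem 1 and (11) give

$$
\|\tilde\pi-\pi\|_\infty\le\Gamma H\Big(\frac43(\theta+\tilde\theta)+\alpha E\Big)+\sum_a(\zeta_a+\tilde\zeta_a)\le\frac23E+\frac13E=E.
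$$

We turn to the flows and abbreviate $d:=d_a(\pi_u,q_a)$. As $|\nabla\pi_a|\le H$, the hypothesis on $y$ implies $|\nabla\pi_a-d|\le\frac43(\theta H+\zeta_a)$. The same argument applies to (12). Since $\Gamma\ge1$, we obtain

$$
|\nabla\pi_a-d|+|\nabla\tilde\pi_a-\phi_a(\tilde q_a)|\le\tfrac23E .
$$

In particular, $|d|\le\operatorname{osc}\pi+\frac23E\le H$. By (9), we then have $|\phi_a(q_a)-d|\le H(e^{\alpha E}-1)\le E/2$. With $|\nabla\tilde\pi_a-\nabla\pi_a|\le2E$ and (10), it follows that

$$
|\phi_a^0(\tilde q_a)-\phi_a^0(q_a)|\le J\Big(\frac23+\frac12+2\Big)E\le5E .
$$

Thus, both $(\tilde\pi,\tilde q)$ and $(\xi,\tilde q)$ lie within distance $E$ of $y$ and belong to $\mathcal B$.

Finally, assign to $(\xi,t)$ the set of all pairs $(\tilde\pi,t')$ with $t'\in[-1,1]^A$ and

$$
\tilde d_a-d_a=t_a'\big(\tilde\theta|d_a|+\tilde\zeta_a\big)\quad\text{at }(\xi_u,\tilde q_a)\text{ for all }a .
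$$

These sets are nonempty convex subsets of the compact convex set $\mathcal K$, and the correspondence has a closed graph. Kakutani's theorem provides a fixed point. There, $\xi=\tilde\pi$, and (12) becomes $\nabla\tilde\pi_a=\tilde d_a(\tilde\pi_u,\tilde q_a)$. ∎

For a computed state $y$, let

$$
\eta_a(y):=|\nabla\pi_a-d_a(\pi_u,q_a)|.
$$

This is the end-point value, in terms of $\pi$, of the local error considered in [11]. It is obtained from one initial value problem, and any upper bound may be used in its place. We define the *network error estimator*

$$
\eta(y):=2\min_{0\le\theta\le1/4}\Big(\Gamma H\theta+\sum_a\big(\eta_a(y)-\theta|d_a(\pi_u,q_a)|\big)^+\Big).\tag{13}
$$

The minimum is found by sorting the ratios $\eta_a/|d_a|$. Theorem 2 with $\tilde d_a=d_a$ gives the following guarantee for any mixture of models and grids.

**Corollary 1.** *Assume (11). If a state $y$ has margin $\eta(y)$, then an Euler state exists within distance $\eta(y)$ of $y$.*

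We also obtain an a priori justification of the algebraic model $(\mathrm M_2)$. Let $\iota$ be an upper bound for $2|z'|D/\lambda(q)$ over all pipes and flows. For a slope of one percent, $D=1\,$m, $\lambda=0.01$, and $c=340\,$m/s, this quotient is below $2\cdot10^{-4}$.

**Corollary 2.** *Assume (11) and $\mu+2\iota\le1/4$, and put $E:=2\Gamma H(\mu+2\iota)$. Every $(\mathrm M_2)$ state with margin $E$ lies within distance $E$ of an Euler state. Every Euler state with margin $E$ lies within distance $E$ of an $(\mathrm M_2)$ state.*

*Proof.* The drop of $(\mathrm M_2)$ is $\tilde d_a=\phi_a^0/(1+2z'D\operatorname{sgn}(q)/\lambda)$. By (8), the ratio $\tilde d_a/d_a$ lies between $(1-\mu)/(1+\iota)$ and $1/(1-\iota)$. Hence, $|\tilde d_a-d_a|\le(\mu+2\iota)|d_a|$, and Theorem 2 applies in both directions. ∎

## 4. Grid and Model Adaptation with Guaranteed Accuracy

### 4.1. Discretization

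Theorem 2 favors schemes whose error is proportional to the drop. Such schemes are exact for a gas at rest. We therefore apply the implicit Euler method to $\sqrt\pi=e^zp$. With $n$ cells, $h=L/n$, and $\pi_j\in[\pi_-,\pi_+]$, this gives

$$
\pi_{j-1}-\pi_j=h\,\chi(q)\,\Phi(x_j,\pi_j,q)\,\frac{\sqrt{\pi_{j-1}}+\sqrt{\pi_j}}{2\sqrt{\pi_j}},\qquad j=1,\dots,n.\tag{14}
$$

On horizontal pipes, (14) coincides with $(\mathrm D_1)$.

**Lemma 4.** *There are constants $n_0$ and $C_0$, depending only on $\pi_\pm$, $\max z$, and $\max_a|\phi_a^0(q_a^\pm)|$, with the following property. For $n\ge n_0$, scheme (14) is equivalent on $\mathcal B$ to $\nabla\pi_a=\tilde d_a(\pi_u,q_a)$, where $\tilde d_a$ is continuous and*

$$
|\tilde d_a-d_a|\le C_0\,\frac{|d_a|+|\nabla z_a|}{n}\,|d_a| .
$$

*Proof.* Replace $\pi_{j-1}$ and $\pi_j$ on the right-hand side of (14) by their projections. Put $K:=L|\chi(q)|$. Then $K\le|\phi_a^0(q)|\le\min\{|d_a|,C\}$, where $C$ denotes constants of the stated kind.

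The right-hand side is bounded by $CK/n$ and is Lipschitz in $\pi_j$ with constant $CK/n$. For $n\ge n_0$, each step thus has a unique solution, which is continuous in the data. We set $\tilde d_a:=\pi_0-\pi_n$. The sequence $\pi_j$ is monotone, so the projections are inactive if both end values lie in $[\pi_-,\pi_+]$.

The last factor in (14) is $1+O(K/n)$. The solution of (2) satisfies

$$
\pi(x_{j-1})-\pi(x_j)=h\chi(q)\Big(\Phi(x_j,\pi(x_j),q)+O\big((K+|\nabla z_a|)/n\big)\Big).
$$

The errors $E_j:=|\pi_j-\pi(x_j)|$ therefore obey

$$
E_j\le E_{j-1}+\frac{CK}{n}E_j+\frac{CK(K+|\nabla z_a|)}{n^2},\qquad E_0=0 .
$$

After increasing $n_0$ so that $CK/n\le1/2$, the discrete Gronwall inequality proves the claim. ∎

### 4.2. The Algorithm

We return to the full network. All passive components use the same $\pi_\pm$. Each has its own $m$ and $\Gamma$, with $S$ and $Q$ valid for all admissible compressor flows. We assume (11) in every component.

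**Algorithm 1.** The input is a tolerance $0<\varepsilon\le H$.

1. Set $\theta:=\varepsilon/(4\Gamma H)$ in each component. Assign $(\mathrm M_3)$, in closed form, to every pipe.
2. Solve the resulting nonlinear program (NLP) and call the solution $y$.
3. Mark all pipes with $\eta_a(y)>\theta|d_a(\pi_u,q_a)|+\varepsilon/(4m)$. If there are none, return $y$.
4. On each marked pipe, replace $(\mathrm M_3)$ by $(\mathrm M_2)$, replace $(\mathrm M_2)$ by (14) with $n_0$ cells, or double the number of cells, whichever applies. Go to Step 2.

Let $(\mathrm P_t)$ be problem (P) with widened bounds. The bounds on $\pi_u$ are widened by $t$, those on $\phi^0_a(q_a)$ by $5t$, and those on $\Delta_a$ by $t/\sqrt{\pi_-}$. Negative values of $t$ tighten the bounds. Put $\Omega:=\sum_a\omega_a/\sqrt{\pi_-}$. Infeasible problems have the value $+\infty$.

**Theorem 3 (Certified optimization).** *Suppose that the pressure and pipe flow bounds of $(\mathrm P_\varepsilon)$ lie inside the operating range.*

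1. *Run Algorithm 1 with the bounds of $(\mathrm P_t)$ for some $t\le0$, and suppose that Step 2 always returns a feasible point. Then the algorithm terminates. Pipe $a$ receives at most*

   $$
   \max\big\{n_0,\ 8C_0\Gamma H\,(d_a^{\max}+|\nabla z_a|)/\varepsilon\big\}
   $$

   *cells, where $d^{\max}_a$ is the largest value of $|d_a|$ at an iterate. The output lies within distance $\varepsilon$ of a feasible point of $(\mathrm P_{t+\varepsilon})$, and the two costs differ by at most $\Omega\varepsilon$. For $t=-\varepsilon$, this point is exactly feasible for (P).*

2. *Give every pipe a continuous model with $|\tilde d_a-d_a|\le\theta|d_a|$ on the operating range, where $\theta$ is as in Step 1. Scheme (14) with $O(\Gamma H/\varepsilon)$ cells suffices. Let $\tilde v(t)$ be the globally optimal value of this NLP with the bounds of $(\mathrm P_t)$. Then the optimal value $v^*$ of (P) satisfies*

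   $$
   \tilde v(\varepsilon)-\Omega\varepsilon\le v^*\le\tilde v(-\varepsilon)+\Omega\varepsilon .
   $$

*Proof.* Changing all potentials by at most $\varepsilon$ changes each pressure by at most $\varepsilon/(2\sqrt{\pi_-})$. Suppose that we replace the state of every component by one within distance $\varepsilon$, keep the compressor flows, and reset $\Delta_a:=p_v-p_u$. Then mass balance and the compressor equations still hold. The cost changes by at most $\Omega\varepsilon$, and a point within the bounds of $(\mathrm P_t)$ stays within those of $(\mathrm P_{t+\varepsilon})$. Note also that every state within the bounds of (P) has margin $\varepsilon$.

By Lemma 4, a pipe with $n$ cells can only be marked if $n<C_0(|d_a|+|\nabla z_a|)/\theta$. This proves the bound on the number of cells. Since $d_a$ is bounded on $\mathcal B$, it also proves termination. At termination, (13) gives $\eta(y)\le2(\varepsilon/4+\varepsilon/4)=\varepsilon$ in every component. Corollary 1 now proves the first part.

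For the upper bound in the second part, apply Theorem 2 with the target model $d_a$ to any feasible point of the tightened NLP. For the lower bound, apply it with the target model $\tilde d_a$ to any feasible point of (P). ∎

### 4.3. Remarks

The constants are moderate. Consider horizontal pipes with constant friction factors, pressures between 40 and 80 bar, and $RQ/H\le10^6$. For $k=1$ and Mach numbers up to $0.1$, we obtain $\Gamma<4.6$, and (11) holds. For Mach numbers up to $0.03$, condition (11) holds for up to 14 supply points per passive component.

Choosing $\theta=0$ in (13) gives $\eta(y)\le2\sum_a\eta_a(y)$. A bound on the average local error, which is the stopping criterion of [11], thus controls the state with a factor $2m$. A factor of order $m$ cannot be avoided for that criterion, since a single pipe may carry the entire error. The relative test in Step 3 avoids this loss.

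Theorem 1 also applies to piecewise linear approximations of a quadratic law on the flow interval where $|\phi_a|\le H$. Scale this interval to $[-1,1]$. Use the spacing $\sqrt{\theta/m}$ for $|q|\le m^{-1/2}$ and the geometric ratio $1+\sqrt\theta$ beyond. The interpolant meets the tolerance of Step 3 with $O(\sqrt{\Gamma H/\varepsilon}\,\log 2m)$ pieces. An absolute tolerance of $\varepsilon/m$ per pipe needs a number of order $\sqrt{mH/\varepsilon}$.

Finally, the factors $e^{\vartheta_a}$ in Theorem 1 may depend on the state in any way. In horizontal pipes without ram pressure, variations in temperature, compressibility, and gas composition act as such factors. The theorem therefore bounds their effect as well.

## 5. Worst-Case Networks

We now show that the order of $\Gamma$ cannot be improved. All pipes are horizontal, and we consider two friction laws in suitable units:

- **Case I:** $\lambda\equiv1$, with $\ell(m):=\sqrt{\log m}$.
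- **Case II:** $\lambda(q)=1+1/|q|$, with $\ell(m):=\log m$.

Case II adds a laminar term to the turbulent one. The $(\mathrm M_2)$ law $\phi_a$ is a positive multiple of $\lambda(q)q|q|$. Below, $c_0$ and $C$ denote positive absolute constants that may change from line to line.

**Lemma 5.** *In both cases and for every $k$, there are planar networks with $k$ entries and arbitrarily large $m$ that have the following properties. There is an $(\mathrm M_2)$ solution $(\pi,q)$ with nonzero flows and with $\min\pi=\pi_v=H_0$ and $\max\pi=\pi_s=2H_0$. We have $\log(RQ/H_0)\le C\log m$. The unit current $i$ from $v$ to $s$ for the conductances $1/\phi_a'(q_a)$ satisfies*

$$
X:=\sum_a|i_a||\nabla\pi_a|\ge c_0\,k\,\ell(m)\,H_0 .
$$

*Proof.* We first construct the network for $k=1$. Let $N$ be large and even. In Case I, let $\beta:=1$ and $T:=N^2/2$. In Case II, let $\beta:=41/40$ and $T:=N$. Put $h_j:=\beta^{-j}$ and $H_0:=h_0+\dots+h_{N-1}$.

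The nodes are the pairs $(j,t)$ with $0\le j\le N$, $0\le t\le T$, and $j+t$ even. The potential of $(j,t)$ is $H_0+h_0+\dots+h_{j-1}$. A *rising* bundle of parallel pipes joins $(j,t)$ to $(j+1,t+1)$, and a *falling* bundle joins it to $(j-1,t+1)$, whenever these nodes exist. Each of these bundles carries the total flow $3\cdot2^t$ toward the lower potential.

In Case II, the pipes in rising bundles carry the flow $3$. All other pipes, and all pipes in Case I, carry the flow $1$. Flow and drop determine the coefficient of each pipe. The nodes with $0<j<N$ are balanced, and those with $j=0$ are exits. The nodes with $j=N$ are merged into the entry $s$. We set $v:=(0,0)$.

We also join each node $(j,T)$, $j<N$, to $s$ by further pipes with flow $1$ and withdraw the extra gas at that node. We use just enough of them that their total conductance is at least that of the other pipes at the node. The network is planar, and $2^{T}\le m\le C^T$. The quantities $Q$ and $R$ can be taken to be at most $C^T$.

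The conductance of a pipe is $|q_a|/(\gamma_a|\nabla\pi_a|)$ with $\gamma_a:=q_a\phi_a'(q_a)/\phi_a(q_a)$. In Case I, $\gamma_a=2$. In Case II, $\gamma_a=7/4$ on rising bundles and $\gamma_a=3/2$ on falling bundles. Let $\rho\in\{1,7/6\}$ be the ratio of the rising to the falling value.

Consider the random walk $(j_n,t_n)$ that starts at $v$, chooses pipes in proportion to their conductances, and stops at the time $\tau$ at which it reaches $s$. The current $i_a$ is its expected net number of crossings of $a$ [10, Prop. 2.2]. For $t<T$, the moves from $(j,t)$ have the following relative weights, where moves to nonexistent nodes are omitted.

| Target | $(j+1,t+1)$ | $(j-1,t+1)$ | $(j+1,t-1)$ | $(j-1,t-1)$ |
|---|---|---|---|---|
| Weight | $2\beta$ | $2\rho$ | $\beta\rho$ | $1$ |
| Drop | $h_j$ | $\beta h_j$ | $h_j$ | $\beta h_j$ |

Give a step in a bundle the reward $|\nabla\pi_a|$ if it increases $t$, and $-|\nabla\pi_a|$ if it decreases $t$. The additional pipes have reward zero. The expected total reward is at most $X$.

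For $j>0$ and $0<t<T$, the expected reward of a step is

$$
\frac{\beta(1+\rho)}{2\beta+2\rho+\beta\rho+1}\,h_j\ge\frac{h_j}{3}.
$$

For $j=0$ and $0<t<T$, it is $(2-\rho)/(2+\rho)\ge1/4$. For $t=0$, it is at least $h_j$. For $t=T$, it is at least $-1$, and the walk then stops with probability at least $1/2$. The expected number of visits to this last layer is thus at most $2$. Since $t_n\le n$, we conclude that

$$
X\ge\frac14\,\mathbb E\sum_{n<\min\{T,\tau\}}h_{j_n}-2 .
$$

In Case I, up to time $\min\{T,\tau\}$, the process $j_n$ is the absolute value of a simple random walk. Kolmogorov's inequality gives $\mathbb P(\tau\le T)\le T/N^2=1/2$. Hence, $X\ge T/8-2\ge c_0\sqrt T\,H_0$.

In Case II, $\tau\ge T$. Because $\beta(2+\rho)<2\rho+1$ and $\beta<\rho$, the drift of $j_n$ is at most $-c_0$ whenever $j_n>0$ and $n<T$. At $j_n=0$, it equals $1$. Therefore,

$$
0\le\mathbb E\,j_T\le-c_0T+(1+c_0)\,\mathbb E\,\#\{n<T:j_n=0\}.
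$$

As $h_0=1$ and $H_0\le41$, we obtain $X\ge c_0TH_0$.

For general $k$, take $k$ copies with $T\ge\log k$. Join the entry of each copy except the first to the node $v$ of the preceding copy by a pipe with flow $1$, and withdraw this flow there. Let $s$ be the entry of the first copy and let $v$ be the node $(0,0)$ of the last one. The unit current passes through all copies in series, so their contributions add up. Finally, $\log m$ is of order $T$. ∎

**Theorem 4 (Sharpness).** *Fix a network from Lemma 5. For all sufficiently small $\mu>0$, the diameters and lengths can be chosen, without changing the laws $\phi_a$, such that the following holds. The squared Mach number of $(\pi,q)$ is at most $\mu$, and every subsonic solution $(\pi^*,q^*)$ of $(\mathrm M_1)$ with the same supplies and demands satisfies*

$$
\|\pi^*-\pi\|_\infty\ge c_0\,\mu\,k\,\ell(m)\,H_0 .
$$

*Proof.* Let $X_-$ and $X_+$ be the contributions to $X$ of the pipes with $i_a\nabla\pi_a<0$ and $i_a\nabla\pi_a\ge0$, respectively. Since $\sum_ai_a\nabla\pi_a=\pi_v-\pi_s<0$, we have $X_-\ge X_+$.

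Choose the diameters such that $\kappa_aq_a^2=\mu H_0$ on the first set of pipes and $\kappa_aq_a^2=\mu H_0/4$ on the second. Then choose the lengths to restore the laws $\phi_a$. Integration of (1) gives

$$
\nabla\pi^*_a=\phi_a(q_a^*)+\kappa_a(q_a^*)^2\,\nabla(\log\pi^*)_a .\tag{15}
$$

Suppose that there are solutions with $\|\pi^*-\pi\|_\infty\le\mu X/20$ along a sequence $\mu\to0$. Their flows are acyclic and thus bounded. By (15), $q^*\to q$, so the slopes in Lemma 2 can be taken to converge to $\phi_a'(q_a)$. This lemma and $H_0\le\pi\le2H_0$ yield

$$
\begin{aligned}
(\pi^*-\pi)_v-(\pi^*-\pi)_s&=\sum_ai_a\kappa_aq_a^2\,\nabla(\log\pi)_a+o(\mu)\\
&\le\mu\Big(\frac{X_+}4-\frac{X_-}2\Big)+o(\mu)\le-\frac{\mu X}8+o(\mu).
\end{aligned}
$$

The left-hand side is at least $-\mu X/10$, which is a contradiction. Lemma 5 completes the proof. ∎

To compare this with the upper bound, take the potential range $(H_0/2,3H_0)$ and the flow intervals $(-2|q_a|,2|q_a|)$. The squared Mach number on this range is at most $8\mu$. For small $\mu$, Corollary 2 provides an Euler state within distance $C\mu k\ell(m)H_0$. The upper and lower bounds thus agree up to an absolute constant, in $k$ and $m$ simultaneously and for both friction laws.

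## 6. Conclusion

We have determined the worst-case amplification of relative pipe errors in stationary gas networks at low Mach number. It is of order $k\sqrt{\log m}$ for constant friction factors and of order $k\log m$ for flow-dependent ones. As a result, tests on single pipes certify that an exact Euler state lies close to a computed solution. The resolution needed per pipe grows at most logarithmically with the network size for a fixed number of supply points, and two finite-dimensional problems enclose the exact optimal cost.

The results for the Euler model assume a constant compressibility factor and the low Mach number condition (11). It remains open whether comparable bounds hold for real gases in inclined pipes and for the instationary levels of the model hierarchy.

## References

1. G. Birkhoff and J. B. Diaz. Non-linear network problems. *Quart. Appl. Math.* 13, 1956.
2. R. Chiclana. Nonconcentration of hitting times for random walks on graphs. arXiv:2605.17513, 2026.
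3. M. Collins, L. Cooper, R. Helgason, J. Kennington, and L. LeBlanc. Solving the pipe network analysis problem using optimization techniques. *Management Sci.* 24, 1978.
4. H. Dänschel, V. Mehrmann, M. Roland, and M. Schmidt. Adaptive nonlinear optimization of district heating networks based on model and discretization catalogs. arXiv:2201.11993, 2022.
5. P. Domschke, A. Dua, J. J. Stolwijk, J. Lang, and V. Mehrmann. Adaptive refinement strategies for the simulation of gas flow in networks using a model hierarchy. arXiv:1701.09031, 2017.
6. P. Domschke, O. Kolb, and J. Lang. Fast and reliable transient simulation and continuous optimization of large-scale gas networks. arXiv:2012.02737, 2020.
7. B. Geißler, A. Martin, A. Morsi, and L. Schewe. Using piecewise linear functions for solving MINLPs. In *Mixed Integer Nonlinear Programming*, Springer, 2012.
8. M. Gugat, R. Schultz, and D. Wintergerst. Networks of pipelines for gas with nonconstant compressibility factor: stationary states. *Comput. Appl. Math.* 37, 2018.
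9. O. Habeck, M. E. Pfetsch, and S. Ulbrich. Global optimization of mixed-integer ODE constrained network problems using the example of stationary gas transport. *SIAM J. Optim.* 29, 2019.
10. R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
11. V. Mehrmann, M. Schmidt, and J. J. Stolwijk. Model and discretization error adaptivity within stationary gas transport optimization. arXiv:1712.02745, 2017.
12. J. Moser. On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.* 14, 1961.
13. C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65, 1993.
14. A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. arXiv:1708.01632, 2017.
15. S. Srinivasan and K. Sundar. Steady flow of natural gas in pipeline networks via solution of a nonlinear differential-algebraic system of equations. arXiv:2602.17840, 2026.
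16. J. J. Stolwijk and V. Mehrmann. Error analysis and model adaptivity for flows in gas networks. *An. Ştiinţ. Univ. Ovidius Constanţa Ser. Mat.* 26, 2018.
17. M. Vuffray, S. Misra, and M. Chertkov. Monotonicity of dissipative flow networks renders robust maximum profit problem tractable: general analysis and application to natural gas flows. In *Proc. 54th IEEE Conference on Decision and Control*, 2015.
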